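# The price of missing covariates is set by the discreteness of the response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each covariate in a regression problem is observed independently with probability $q$, and that the covariate distribution is unknown. The minimax risk is then inflated by a factor $q^{-2}$ in linear regression, and by $\exp\{\Theta(q^{-1/2})\}$ in high-dimensional logistic regression. The logistic model has both a nonlinear link and a discrete response, and we ask which of these it is paying for. Among canonical generalized linear models, the answer is discreteness.

For every bounded response law, we bound the price of missingness above and below by $1/(q\cdot\mathrm{mmse})$. Here mmse is the least mean squared error for recovering the response after adding Laplace noise of scale about $\sqrt q$, and the two bounds differ by a squared logarithm in this scale. The upper bound is attained by stochastic approximation. Any response with an absolutely continuous component pays only $q^{-2}$, however nonlinear its link. A bounded response pays the logistic price exactly when it takes finitely many values, and every intermediate polynomial or stretched-exponential order occurs. Finally, collecting $N$ logistic labels per subject divides the exponent by only $(\log N)^{1+o(1)}$.

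## 1 Introduction

Missing covariates cost very different amounts in different regression models. If each covariate is retained independently with probability $q$, linear regression needs only pairs of covariates to be seen together, and its risk scales as $q^{-2}$ (Wang et al., 2019; Risebrow and Berrett, 2026). Ray Choudhury, Verchand, Samworth and Pananjady (2026), henceforth RVSP, found much worse behavior in logistic regression. When the covariates have an unknown distribution on the unit ball and the parameter has norm at most $R$, the risk in high dimensions contains a factor $\exp\{\Theta(R/\sqrt q)\}$ as $q\to0$.

It is natural to read this as a gap between linear and nonlinear models. However, passing from Gaussian to logistic regression also replaces a continuous response by a binary one. Both models belong to the family

$$
Y\mid X\sim P_{\langle X,\theta^\star\rangle},\qquad P_u(dy)=e^{uy-\Lambda(u)}h(dy),\tag{1}
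$$

where $h$ is a probability measure and $\Lambda$ is its cumulant generating function. Varying $h$ lets us ask the following question.

> *Which property of a regression model determines the price of missing covariates: the nonlinearity of its link, or the discreteness of its response?*

### 1.1 A motivating example

Take $h=(1-\epsilon)\mathrm{Ber}(1/2)+\epsilon\,\mathrm{Unif}[0,1]$. On bounded intervals, the mean function $\Lambda'$ and each of its derivatives are within $O(\epsilon)$ of their logistic counterparts. Yet for every $\epsilon>0$ the price is of order $q^{-2}$.

Conversely, take a standardized binomial law with many trials. Its mean function is nearly linear on $[-R,R]$, but its price is exponential in $q^{-1/2}$. The table lists these and other consequences of our results.

| Response law | Price as $q\to0$ |
|---|---|
| Has an absolutely continuous part (Gaussian, gamma, inverse Gaussian) | $\Theta(q^{-2})$ |
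| Mass proportional to $2^{-bj}$ at $2^{-j}$, $j\ge0$ | $q^{-2-b/2+o(1)}$ |
| Poisson, negative binomial | $\exp\{q^{-1/2+o(1)}\}$, and at most $\exp\{o(q^{-1/2})\}$ |
| Finitely many values | $\exp\{\Theta(q^{-1/2})\}$ |
| Binomial with $N$ trials, $N$ large and fixed | $\exp\{Rq^{-1/2}(\log N)^{-1+o(1)}\}$ |

### 1.2 Contributions and organization

1. We construct an estimating equation for (1) by conditioning on a deliberately noisy copy of the response. It yields an online algorithm with a non-asymptotic risk bound for every $h$ (Theorem 1).

2. For every bounded $h$, we prove a minimax lower bound involving the same functional of $h$ (Theorem 2). The construction uses auxiliary covariates at many scales. Together the bounds give the classification in Corollary 3.

3. We determine the effect of repeated labels, up to a power of $\log\log N$ (Theorem 4). This also shows that the gap in noise scale between Theorems 1 and 2 cannot be reduced to a universal constant.

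Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 discusses what remains open. Supporting proofs are in the appendices.

### 1.3 Related work

**Minimax theory with missing covariates.** The linear model is studied by Loh and Wainwright (2012), Wang et al. (2019) and Risebrow and Berrett (2026). The closest work is RVSP, who treat the logistic model and raise the problem of extending their method to other nonlinear models. Kou, Wang and Meka (2026) obtain exponential sample complexity for learning halfspaces under erasures, and Bullins, Hazan and Koren (2016) study a hard cap on the number of observed covariates. Genans and Scornet (2026) reduce imputation bias in several generalized linear models. We know of no earlier result relating the minimax price to the fine structure of the response law.

**Estimating equations.** We use the product-form unbiased estimator of an exponential that appears in Goel, Kane and Klivans (2019) and in RVSP. It is a corrected score in the sense of Nakamura (1990). Eliminating a normalizing constant by comparing nearby responses is the idea behind score matching (Hyvärinen, 2005), minimum probability flow (Sohl-Dickstein et al., 2011) and recovery likelihood (Gao et al., 2021). The small-noise behavior of the mmse is studied by Wu and Verdú (2011).

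**Proof techniques.** From RVSP we take the idea of cancelling a parameter perturbation by a perturbation of the covariate law, its embedding in an Assouad hypercube, and the use of majority polynomials. We also use products of sinc functions (Ingham, 1934), polar forms (Ramshaw, 1989), Hermite's approximants to the exponential (see Mahler, 1932), and Pólya frequency functions (Schoenberg, 1951).

### 1.4 Notation

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm and $\odot$ for the coordinatewise product. Positive constants $c,C$ are universal. Positive constants $c',C'$, and those implicit in asymptotic notation, may depend on $h$, $R$ and $N$, but not on $q$, $\mu$, $d$ or $n$.

The majority polynomial is

$$
\beta_m(w)=\sum_{j\ge m}\binom{2m-1}{j}w^j(1-w)^{2m-1-j}.
$$

Its monomials have degrees in $[m,2m)$, the absolute values of its coefficients sum to at most $9^m$, and $1-\beta_m(w)=\beta_m(1-w)$.

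## 2 Methodology and main results

Let $h$ be known and non-degenerate, with $\Lambda(\pm R)<\infty$. Apart from the response model (1), our setting is that of RVSP with homogeneous missingness. We assume

$$
\|X\|\le1,\qquad \mathbb E[XX^\top]\succeq\mu I,\qquad \theta^\star\in\Theta_R:=\{\theta:\|\theta\|\le R\}.
$$

The mask $M\sim\mathrm{Ber}(q)^{\otimes d}$ is independent of $(X,Y)$, and $q$ is known. We observe $n$ independent copies of $(Y,M,Z)$, where $Z=M\odot X$.

Let $\mathfrak R_n$ be the minimax value of $\mathbb E\|\widehat\theta-\theta^\star\|^2$ over all such covariate laws and parameters, in all dimensions $d\le1/\mu$. Define the *price of missingness* and its natural scale by

$$
\mathfrak P_h(q):=\sup_{0<\mu\le1}\ \limsup_{n\to\infty}\ n\mu^2\mathfrak R_n,\qquad \rho:=\frac R{\sqrt q}.
$$

Translating $Y$ leaves the problem unchanged, and rescaling $Y$ rescales $\theta^\star$. A bounded response may therefore be taken to lie in $[0,1]$.

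Let $Y_0\sim h$, and let $\xi$ be independent with Laplace density $\varphi_s(t)=\frac s2e^{-s|t|}$. Set

$$
g_s(w):=\mathbb E[Y_0\mid Y_0+\xi=w],\qquad \mathrm{mmse}_h(s):=\mathbb E\{Y_0-g_s(Y_0+\xi)\}^2 .
$$

With complete data, the Fisher information for $u$ at zero is $\mathrm{Var}(Y_0)$. The quantity $\mathrm{mmse}_h(s)$ retains only the part of this variance that noise of scale $1/s$ obscures.

### 2.1 Estimation from a noisy copy of the response

First suppose that $h$ is supported in $[0,1]$. Let $W=Y+\xi$, let $\overline W$ be its projection onto $[0,1]$, and define

$$
\Psi(\theta):=\mathbb E\Big[X\{g_s(W)-Y\}\exp\{(\overline W-Y)\langle X,\theta\rangle\}\Big].\tag{2}
$$

At $\theta^\star$, the factor $e^{-Y\langle X,\theta\rangle}$ undoes the tilt in (1). The conditional mean of $Y$ given $W$ then becomes $g_s(W)$, so $\Psi(\theta^\star)=0$.

The purpose of the noise is that $|\overline W-Y|$ is of order $1/s$. For $s$ of order $\rho$, the exponential in (2) is cheap to estimate from incomplete covariates.

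For general $h$, fix a Borel set $U\subseteq[0,1]$ such that $h_U:=h(\cdot\mid U)$ is non-degenerate, after translating and rescaling if necessary. Given $Y\in U$, model (1) holds with base measure $h_U$. Put $\pi_U:=\min_{|u|\le R}P_u(U)$.

**Algorithm 1.** Set $s=6\rho$ and $\alpha=\pi_Ue^{-2R}\mu\,\mathrm{mmse}_{h_U}(s)$, and compute $g_s$ from $h_U$. Start at any $\widehat\theta^{(0)}\in\Theta_R$. For $t=0,\dots,n-1$, process a fresh observation as follows.

1. Draw $\xi\sim\varphi_{s/2}$. Set $W=Y+\xi$ and $a=(\overline W-Y)\widehat\theta^{(t)}$.

2. For $j\in[d]$, set
$$
\widehat\Psi_j=2\,\mathbf 1\{Y\in U\}\,e^{-s|\xi|/2}\{g_s(W)-Y\}\,\frac{Z_je^{a_jZ_j}}q\prod_{l\ne j}\Big(1+\frac{e^{a_lZ_l}-1}q\Big).
$$

3. With $\Pi$ denoting projection onto $\Theta_R$, update
$$
\widehat\theta^{(t+1)}=\Pi\Big(\widehat\theta^{(t)}-\frac{\widehat\Psi}{\alpha(t+2)}\Big).\tag{3}
$$

Each step needs $O(d)$ operations and one evaluation of $g_s$.

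### 2.2 An upper bound on the risk

**Theorem 1.** *For every $n\ge1$ and $q\in(0,1]$, Algorithm 1 satisfies*

$$
\mathbb E\|\widehat\theta^{(n)}-\theta^\star\|^2\le\frac{2e^{5R}}{\pi_U^2\,nq\mu^2\,\mathrm{mmse}_{h_U}(6\rho)}.
$$

*If $h$ is supported in $[0,1]$, one may take $h_U=h$ and $\pi_U=1$.*

For a Bernoulli response, the mmse is exponentially small in $s$, and we recover the order $\exp\{O(R/\sqrt q)\}$ found by RVSP. For a response with a density, the mmse is of order $s^{-2}$.

### 2.3 A minimax lower bound

The same curve limits every estimator.

**Theorem 2.** *Let $h$ be supported in $[0,1]$. If $\rho\ge C$ and $\mu\le1/\{(1+R^2)\rho\}$, then*

$$
\liminf_{n\to\infty}n\mathfrak R_n\ge\frac{c\,e^{-R/2}}{q\mu^2\,\mathrm{mmse}_h(c\rho/\log^2\rho)}.
$$

No regularity of $h$ is assumed. Comparing the two theorems, and sharpening the lower bound at the two extremes, answers our question.

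**Corollary 3.** *Fix $h$ and $R$, and let $q\to0$.*

*(a) We always have $\mathfrak P_h(q)\gtrsim q^{-2}$. If $h$ has a nonzero absolutely continuous part, then $\mathfrak P_h(q)\asymp q^{-2}$.*

*(b) Let $h$ have bounded support. Then $\log\mathfrak P_h(q)\asymp q^{-1/2}$ if the support is finite, and $\log\mathfrak P_h(q)=o(q^{-1/2})$ otherwise.*

*(c) Let $h$ have bounded support, and let $a>0$. If $\mathrm{mmse}_h(s)=s^{-a+o(1)}$, then $\mathfrak P_h(q)=q^{-1-a/2+o(1)}$, and every $a>2$ occurs. If $\mathrm{mmse}_h(s)=\exp\{-s^{a+o(1)}\}$, then $\mathfrak P_h(q)=\exp\{q^{-a/2+o(1)}\}$, and every $a\in(0,1)$ occurs.*

### 2.4 Repeated labels and count responses

Suppose each subject supplies $N$ conditionally independent logistic labels. Their sum is sufficient, and follows (1) with $h=\mathrm{Bin}(N,1/2)$. Infinitely many labels would reveal $\langle X,\theta^\star\rangle$ and make the problem linear. Finitely many help very little.

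**Theorem 4.** *Fix $R>0$.*

*(a) If $h=\mathrm{Bin}(N,1/2)$ with $N\ge3$, then*

$$
\frac c{\log N}\le\liminf_{q\to0}\frac{\log\mathfrak P_h(q)}\rho\le\limsup_{q\to0}\frac{\log\mathfrak P_h(q)}\rho\le\frac{C(\log\log N)^{3/2}}{\log N}.
$$

*The upper bound holds for every $h$ with atoms at $0,1,\dots,N$.*

*(b) If $h$ has support $\{0,1,2,\dots\}$, then $\rho/\log\rho\lesssim\log\mathfrak P_h(q)=o(\rho)$ as $q\to0$.*

Part (a) shows that Theorem 2 is false with $c\rho$ in place of $c\rho/\log^2\rho$. For the binomial law rescaled to $[0,1]$, rounding gives $\mathrm{mmse}(s)\le e^{-s/(2N)}$, while rescaling multiplies $\rho$ by $N$. The strengthened theorem would therefore give an exponent of at least $c\rho/2$ for every $N$.

## 3 Proofs of the upper bounds

### 3.1 Preliminaries

We need only a one-point form of strong monotonicity. The following argument is standard (Nemirovski et al., 2009).

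**Lemma 5.** *Suppose that, for all $\theta\in\Theta_R$,*

$$
\langle\mathbb E\widehat\Psi(\theta),\theta-\theta^\star\rangle\ge\alpha\|\theta-\theta^\star\|^2,\qquad \mathbb E\|\widehat\Psi(\theta)\|^2\le\sigma^2.
$$

*Then iteration (3) has risk at most $\sigma^2/(\alpha^2n)$.*

*Proof.* Let $r_t$ be the risk after $t$ steps. Since projection is a contraction,

$$
r_{t+1}\le\frac t{t+2}r_t+\frac{\sigma^2}{\alpha^2(t+2)^2}.
$$

Induction gives $r_t\le\sigma^2/\{\alpha^2(t+1)\}$ for $t\ge1$. ∎

For a function $F$ on the unit ball, let $\Delta_jF=F-F|_{x_j=0}$, and define

$$
\widehat F:=\prod_j\{\mathrm{Id}+(M_j/q-1)\Delta_j\}F(x),\qquad \|F\|_x^2:=\mathbb E_M|\widehat F|^2 .
$$

When $M_j=0$, the $j$th factor sets $x_j$ to zero. Thus $\widehat F$ is computable from the observed covariates. It is unbiased for $F(x)$, so $|F(x)|\le\|F\|_x$.

**Lemma 6.** *Let $\|x\|\le1$.*

*(a) $\sum_j\|x_jF\|_x^2\le\|F\|_x^2/q$.*

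*(b) $\|e^{\langle a,\cdot\rangle}\|_x^2\le\exp(3\|a\|/\sqrt q)$ for $a\in\mathbb R^d$.*

*(c) Let $q<1$ and $B\subseteq[d]$. Let $G$ be entire on $\mathbb C^d$, with $G(w)=F(w\odot x)$ for $w\in\{0,1\}^d$. For $j\notin B$, put $w_j=1+\zeta_j/\sqrt q$, where the $\zeta_j$ are independent and uniform on the unit circle. Then*

$$
\|F\|_x\le(2/\sqrt q)^{|B|}\max_{w_B\in\{0,1\}^B}\big(\mathbb E|G(w)|^2\big)^{1/2}.
$$

*Proof.* With $\gamma=1/q-1$ and $\Delta_S=\prod_{j\in S}\Delta_j$, orthogonality gives

$$
\|F\|_x^2=\sum_S\gamma^{|S|}|\Delta_SF(x)|^2.
$$

Part (a) follows from $\Delta_S(x_jF)=x_j\Delta_{S\setminus\{j\}}F$.

For (b), put $t_j=a_jx_j$. The squared norm equals

$$
\prod_j\{e^{2t_j}+\gamma(e^{t_j}-1)^2\}\le\prod_je^{2|t_j|}(1+t_j^2/q).
$$

Now use $1+v^2\le e^{|v|}$ and $\sum_j|t_j|\le\|a\|$.

For (c), first consider one coordinate outside $B$, and write $G(1+w)=\sum_rc_rw^r$. Since $\gamma\sum_{r\ge1}q^r=1$, Cauchy–Schwarz gives

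$$
|G(1)|^2+\gamma|G(1)-G(0)|^2\le\sum_r|c_r|^2q^{-r}=\mathbb E|G(1+\zeta/\sqrt q)|^2.
$$

Apply this successively to the coordinates outside $B$, conditioning on the others. For $j\in B$, the estimator combines the values at $w_j=0,1$ with weights $1-M_j/q$ and $M_j/q$. Each weight has $L^2$ norm at most $q^{-1/2}$. ∎

### 3.2 Proof of Theorem 1

First let $h$ be supported in $U=[0,1]$, and write $V=\mathrm{mmse}_h(s)$. The weight $2e^{-s|\xi|/2}$ equals $\varphi_s(\xi)/\varphi_{s/2}(\xi)$, so $\widehat\Psi$ is unbiased for (2).

Condition on $X$. Put $u=\langle X,\theta\rangle$, $u^\star=\langle X,\theta^\star\rangle$ and $\delta=u-u^\star$. Let $\mathbb E_0$ denote expectation with $Y\sim h$ and $\xi\sim\varphi_s$, and write $g=g_s(W)$. Since $\mathbb E_0[g-Y\mid W]=0$, the contribution to $\langle\Psi(\theta),\theta-\theta^\star\rangle$ is

$$
e^{-\Lambda(u^\star)}\,\mathbb E_0\big[e^{u\overline W}\delta(g-Y)(e^{-\delta Y}-e^{-\delta g})\big]\ge e^{-u^\star_+-u_--\delta_+}\delta^2V\ge e^{-2R}\delta^2V.
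$$

Here the subscripts denote positive and negative parts, and we used $Y,g,\overline W\in[0,1]$. Averaging over $X$ verifies the first condition of Lemma 5 with $\alpha=e^{-2R}\mu V$.

Next, $\|a\|\le R|\xi|$ and $dP_{u^\star}/dh\le e^R$. Lemma 6(a,b) and the choice $s=6\rho$ give

$$
\mathbb E\|\widehat\Psi\|^2\le\frac{2e^R}q\,\mathbb E_0\big[e^{(3\rho-s/2)|\xi|}(g-Y)^2\big]=\frac{2e^RV}q .
$$

For general $U$, both conditional calculations hold for $h_U$ and are multiplied by $P_{u^\star}(U)\in[\pi_U,1]$. Lemma 5 completes the proof. ∎

### 3.3 Proof of the upper bounds in Theorem 4

The upper bound in (b) follows from (a) by letting $N\to\infty$. For $N$ below any universal constant, (a) follows from Theorem 1 with $U=\{0,1\}$, because $\mathrm{mmse}_{h_U}(s)\ge c'e^{-s}$ by (9) in Appendix B. We may therefore assume that $N$ is large.

Put $\ell=\lfloor(N+1)/2\rfloor$, and translate $h$ so that it has atoms at all points of $\mathcal Y=\{\pm\frac12,\dots,\pm(\ell-\frac12)\}$. Set

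$$
L=\lfloor\tfrac12\log_2N\rfloor,\qquad \epsilon=\frac{13\sqrt{\log_2L}}L,\qquad \eta=18e^5\epsilon,\qquad m_i=2^i\lceil\rho\rceil\quad(i\in[L]).
$$

Let $k$ be the least even integer with $k\ge\eta\rho$, and let $D=2k\ell-1$. For large $N$ and small $q$, we have $\eta\le1/8$ and $4m_L\le D$.

We seek functions $f_y$ of small norm with $\sum_yf_y(x)e^{y\langle x,\theta\rangle}=0$. An approximate solution comes from Hermite's construction:

$$
Q(z)=\prod_{y\in\mathcal Y}\Big(1-\frac zy\Big),\qquad H_y(v)=\operatorname*{Res}_{z=y}\frac{e^{v(z-y)}}{Q(z)^k},\qquad \mathcal R(v)=\sum_{y\in\mathcal Y}H_y(v)e^{yv}.
$$

The next two lemmas are proved in Appendix A.

**Lemma 7.** *For $v\in\mathbb C$ and $0<r\le1/8$,*

$$
|H_y(v)|\le(2r)^{-k}e^{r|v|},\qquad |\mathcal R(v)|\le(|v|/k)^De^{\ell|\operatorname{Re}v|}.\tag{4}
$$

*Moreover, for large $k$, real $|u|\le R$ and real $0<|\delta|\le2R$,*

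$$
\sum_{y\in\mathcal Y}H_y(u)e^{yu}\,\frac{e^{-y\delta}-1}\delta\ge\frac{c'}{\sqrt k}.\tag{5}
$$

To remove the remainder $\mathcal R$, we use the fact that a covariate vector cannot have many large contributions at every scale.

**Lemma 8.** *For each $\theta\in\Theta_R$ there are a set $\mathcal L\subseteq[L]$ and sets $B_i(x)\subseteq[d]$, $i\in\mathcal L$, such that membership of $j$ in $B_i(x)$ depends on $x$ only through $x_j$, and the following hold whenever $\|x\|\le1$.*

*(a) $\sum_{j\notin B_i(x)}\theta_j^2x_j^2\le\epsilon^2R^2/m_i$ for every $i\in\mathcal L$.*

*(b) $|B_i(x)|\le m_i/2$ for at least one $i\in\mathcal L$.*

**Lemma 9.** *Let $q$ be sufficiently small in terms of $N$ and $R$. For each $\theta\in\Theta_R$ there are real functions $e_y$ such that, for $\|x\|\le1$ and $u=\langle x,\theta\rangle$,*

$$
\mathcal R(u)=\sum_{y\in\mathcal Y}e_y(x)e^{yu},\qquad \|e_y\|_x\le C'e^{-\rho/2}.
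$$

*Proof.* Put $v_i=\sum_{j\notin B_i(x)}\theta_jx_j$ and

$$
\mathcal N=\mathcal R(u)\prod_{i\in\mathcal L}\{1-\beta_{m_i}(v_i/u)\}.
$$

By (4), $\mathcal R_\nu(u):=\mathcal R(u)/u^\nu$ is entire for $\nu\le D$. Hence $\mathcal N$ is entire in $u$ and the $v_i$. When applying Lemma 6(c), we replace each $\theta_jx_j$ by $w_j\theta_jx_j$, keeping the sets $B_i(x)$ fixed. After this substitution, $|u|$ and all $|v_i|$ are at most $2\rho$.

*The term $\mathcal N$.* Choose $i$ as in Lemma 8(b), and take $B=B_i(x)$ in Lemma 6(c). Then $|u-v_i|\le R=\rho\sqrt q$.

Write each factor of $\mathcal N$ as $\beta_{m_l}((u-v_l)/u)$ and expand. Every term has the form $\mathcal R_\nu(u)\prod_l(u-v_l)^{a_l}$, with $\sum_la_l=\nu$ and $a_i\ge m_i$. By (4), its modulus is at most $(4\rho/k)^De^{2\ell\rho}q^{m_i/2}$. The coefficients have total modulus at most $9^{2m_L}$. Since $D,m_L\le C'\rho$ and $m_i\ge2\rho$,

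$$
\|\mathcal Ne^{-u/2}\|_x\le(2/\sqrt q)^{m_i/2}e^{C'\rho}q^{m_i/2}\le e^{C'\rho}q^{\rho/2}\le e^{-\rho}
$$

for small $q$. We include $\mathcal Ne^{-u/2}$ in $e_{1/2}$.

*The remaining terms.* We have

$$
\mathcal R(u)-\mathcal N=\sum_ac_a\,\mathcal R_{|a|}(u)\prod_iv_i^{a_i}.
$$

Each multi-index $a$ has a nonempty support $S\subseteq\mathcal L$, on which $m_i\le a_i<2m_i$. The coefficients with support $S$ have total modulus at most $9^{m_S}$, where $m_S=\sum_{i\in S}m_i$.

Fix $a$ and let $\nu=|a|$, so that $2k<\nu\le D$. For real $|t|\le k$, (4) gives $|\mathcal R_\nu(\mathrm it)|\le k^{-\nu}$. For $|t|>k$, taking $r=k/(8|t|)$ in (4) gives $|\mathcal R(\mathrm it)|\le2\ell(5|t|/k)^k$.

By the Paley–Wiener theorem, an entire function of exponential type at most $\ell$ that is square integrable on the imaginary axis is the Laplace transform of a function on $[-\ell,\ell]$. Thus, with $\psi_\nu$ real,

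$$
\mathcal R_\nu(u)=\int_{-\ell}^\ell\psi_\nu(t)e^{tu}\,dt,\qquad \|\psi_\nu\|_\infty\le\frac1{2\pi}\int|\mathcal R_\nu(\mathrm it)|\,dt\le C'5^kk^{-\nu}.
$$

The required identity holds if we take the rest of $e_y$ to be

$$
\sum_ac_a\prod_iv_i^{a_i}\int_{-1/2}^{1/2}\psi_{|a|}(y+t)e^{tu}\,dt .\tag{6}
$$

Apply Lemma 6(c) with $B=\varnothing$. Expanding the power shows that $\mathbb E|\sum_jt_j\zeta_j|^{2\nu}\le\nu!(\sum_jt_j^2)^\nu$ for real $t_j$. Once $\epsilon\rho\ge R$, Lemma 8(a) therefore gives

$$
\|v_i\|_{L^{2\nu}}\le R+\epsilon\rho\sqrt{\nu/m_i}\le2\epsilon\rho\sqrt{\nu/m_i}\qquad(i\in S).
$$

Also $\sum_{i\in S}m_i\log(\nu/m_i)\le\sum_{i\in S}\sqrt{\nu m_i}\le4\nu$. By Hölder's inequality,

$$
k^{-\nu}\Big\|\prod_iv_i^{a_i}\Big\|_{L^2}\le(2e^4\epsilon\rho/k)^\nu\le(9e)^{-m_S}.
$$

The $m_S$ are distinct integers, each at least $2\rho$, and $k\le\rho/8+2$. Hence (6) has norm at most $C'5^ke^\rho\sum_Se^{-m_S}\le C'e^{-\rho/2}$. ∎

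To finish, set $f_y=H_y(u)-e_y$ and

$$
\widehat\Psi_j(\theta)=\mathbf 1\{Y\in\mathcal Y\}\,\widehat{x_jf_Y}\big/h(\{Y\}).
$$

Since $\sum_yf_ye^{yu}=0$, the conditional mean of $\langle\widehat\Psi(\theta),\theta-\theta^\star\rangle$ given $X$ equals

$$
\delta^2e^{-\Lambda(u^\star)}\sum_yf_ye^{yu}\frac{e^{-y\delta}-1}\delta\ge\frac{c'\delta^2}{\sqrt k},
$$

by (5) and Lemma 9. Lemma 6(a,c), Lemma 9, and (4) with $r=\eta$ give

$$
\mathbb E\|\widehat\Psi\|^2\le C'q^{-1}(2\eta)^{-2k}e^{4\eta\rho}.
$$

Lemma 5 now yields

$$
\limsup_{q\to0}\frac{\log\mathfrak P_h(q)}\rho\le2\eta\log\frac1{2\eta}+4\eta\le\frac{C(\log\log N)^{3/2}}{\log N}.\qquad∎
$$

## 4 Proofs of the lower bounds

All our lower bounds reduce to finding a staircase: a polynomial that is close to the identity on the support of $h$, but is also nearly flat there. For a real polynomial $p$ and $\tau>0$, define

$$
\mathcal E(y):=\max\Big\{|p(y)-y|,\ \max_{j\ge1}\tau^{-j}|p^{(j)}(y)|\Big\}.
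$$

**Proposition 10.** *Let $m_0\ge1$ and $L\ge0$ be integers, and put $m_i=2^im_0$. Suppose that $\deg p\le m_L$ and $(L+1)\tau\le\rho/1000$. Then, for all sufficiently small $\mu$,*

$$
\liminf_{n\to\infty}n\mathfrak R_n\ge\frac c{q\mu^2\mathcal I},\qquad \mathcal I:=e^{m_0/15}\int\mathcal E(y)^2e^{R|y|/2}\,h(dy).
$$

*If $h$ is supported in $[0,1]$, it suffices that $\mu\le1/\{100(1+R^2)(L+1)m_L\}$.*

### 4.1 Proof of Proposition 10

We construct auxiliary covariates, use them to cancel the score for an additional coefficient, and then apply Assouad's lemma.

#### 4.1.1 Auxiliary covariates at many scales

For $0\le i\le L$, layer $i$ consists of $2m_i$ variables $A_{ij}\in(-1,1)$, each with coefficient $\lambda_i=R/\{8(L+1)m_i\}$. These coefficients sum to $R/4$. Let $(A,Y)$ have law $\mathbb P_0$ proportional to

$$
h(dy)\prod_{i,j}(1-a_{ij}^2)^3e^{\lambda_iya_{ij}}\,da_{ij}.
$$

Given $A$, the response follows (1) with index $\sum_{i,j}\lambda_iA_{ij}$. Given $Y$, the $A_{ij}$ are independent. The marginal density of $Y$ relative to $h$ is at most $e^{R|y|/4}$, because a symmetric law on $[-1,1]$ has moment generating function between $1$ and $e^{|t|}$.

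Let $\mathsf s(a)=6a/(1-a^2)$. Under the density proportional to $(1-a^2)^3e^{ta}$, integration by parts gives

$$
\mathbb E\,\mathsf s=t,\qquad \mathrm{Var}(\mathsf s)=\mathbb E\,\mathsf s',\qquad \mathrm{Cov}(a,\mathsf s)=1.
$$

Since $\mathsf s'\le6+\mathsf s^2/2$, we obtain $\mathrm{Var}(\mathsf s)\le12+t^2$. Therefore $S_{ij}:=\mathsf s(A_{ij})/\lambda_i$ satisfies

$$
\mathbb E_0[S_{ij}\mid Y]=Y,\qquad \mathrm{Var}_0(S_{ij}\mid Y)\le\frac{12}{\lambda_i^2}+Y^2.
$$

Cauchy–Schwarz also gives $\mathrm{Var}_0(A_{ij}\mid Y)\ge(12+R^2Y^2)^{-1}$.

#### 4.1.2 The hiding function

Write $\exp_m(z)=\sum_{j\le m}z^j/j!$, and let $\partial$ denote differentiation of $p$. Define

$$
\Phi(y_0,\dots,y_L)=\Big[\prod_{i<L}\exp_{m_i}\big((y_i-y_{i+1})\partial\big)\,p\Big](y_L).
$$

This polynomial extrapolates $p$ from $y_L$ to $y_{L-1}$, and so on to $y_0$, using successively fewer Taylor terms. Its total degree is at most $m_L$, and its degree in $y_i$ is at most $2m_i$.

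Its *polar form* is obtained by replacing each power $y_i^a$ by the average of all products of $a$ distinct variables from layer $i$. This is the unique polynomial that is affine in each variable, symmetric within layers, and equal to $\Phi$ when the variables in each layer coincide. By uniqueness, taking polar forms commutes with translation.

Let $J(A)$ be the polar form evaluated at $(S_{ij})$. Let $\overline J$ be its conditional expectation given $Y$, the mask and the observed $A_{ij}$. We claim that

$$
\mathbb E_0(Y-\overline J)^2\le4\mathcal I.\tag{7}
$$

Given $Y=y$, the variable $\overline J$ is the polar form evaluated at $y+z_{ij}$, where $z_{ij}=M_{ij}(S_{ij}-y)$. The $z_{ij}$ are independent, with $L^2$ norms at most $\sigma_i:=\sqrt q\,(4/\lambda_i+|y|)$. Hence the polar form of a monomial $\prod_iz_i^{a_i}$ has $L^2$ norm at most $\prod_i\sigma_i^{a_i}$.

Taylor's formula gives

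$$
\Phi(y+z_0,\dots,y+z_L)=\sum_jp^{(j)}(y)G_j(z),
$$

where $G_j$ is the homogeneous part of degree $j$ of

$$
G(z)=e^{z_L}\prod_{i<L}\exp_{m_i}(z_i-z_{i+1})=e^{z_0}\prod_{i<L}\chi_{m_i}(z_i-z_{i+1}),
$$

and

$$
\chi_m(z):=e^{-z}\exp_m(z)=1-\int_0^z\frac{t^me^{-t}}{m!}\,dt.
$$

Write $G^+$ and $\chi_m^+$ for the series obtained by replacing all coefficients by their absolute values. The triangle inequality yields

$$
\mathbb E_0[(\overline J-y)^2\mid Y=y]^{1/2}\le\mathcal E(y)\,G^+(\tau\sigma_0,\dots,\tau\sigma_L).
$$

For $w\ge0$,

$$
\chi_m^+(w)\le1+\frac{e^ww^{m+1}}{(m+1)!}\le1+e^{9w-2m}.
$$

Our assumption on $\tau$ gives $\tau\sigma_i\le0.032\,m_i+\kappa$, where $\kappa=R|y|/\{1000(L+1)\}$. Thus

$$
G^+(\tau\sigma)\le e^{0.032m_0+\kappa}\prod_{i<L}e^{18\kappa}(1+e^{-m_i})\le2e^{m_0/30+R|y|/50}.
$$

Squaring and integrating against the marginal law of $Y$ proves (7).

We have $\mathcal I>0$ because $h$ is non-degenerate. Also $J\in L^2(\mathbb P_0)$, since its conditional second moment grows at most polynomially in $|Y|$. After truncating $J$, we may therefore assume that it is bounded and that $\mathbb E_0(Y-\overline J)^2\le5\mathcal I$.

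#### 4.1.3 The Assouad extension

Take $\mu\le1/4$ and $r=\lfloor1/(4\mu)\rfloor$. Under $\mathbb P_0$, add independent variables $K\sim\mathrm{Unif}[r]$ and $B\sim\mathrm{Unif}\{\pm1\}$. With $x_i=(2\lambda_i/R)^{1/2}$, $t>0$ and $\omega\in\{\pm1\}^r$, define

$$
X=\Big((x_iA_{ij})_{i,j},\ \frac{B\,\mathbf e_K}{\sqrt2}\Big),\qquad \theta_\omega=\big((\lambda_i/x_i)_{i,j},\ \sqrt2\,t\omega\big),
$$

where $\mathbf e_K$ is a standard basis vector, and

$$
\frac{d\mathbb P_\omega}{d\mathbb P_0}=\frac{\{1-t\omega_KBJ(A)\}\,e^{t\omega_KBY}}{C_t}.
$$

For small $t$ this density is positive. By symmetry of $B$, its normalizer $C_t$ does not depend on $\omega$, and $C_t\to1$ as $t\to0$. The factor in braces depends only on $X$, so (1) holds with parameter $\theta_\omega$.

We have $\|X\|\le1$ and $\|\theta_\omega\|^2=R^2/8+2rt^2$. The matrix $\mathbb E_0[XX^\top]$ is block diagonal, and its least eigenvalue is at least

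$$
\min\Big\{\frac{\mathbb E_0(12+R^2Y^2)^{-1}}{4(L+1)m_L},\ \frac1{2r}\Big\}\ge2\mu
$$

under the stated conditions on $\mu$. As $t\to0$, each $\mathbb P_\omega$ converges to $\mathbb P_0$ in total variation. All these models therefore lie in the class for small $t$.

Reveal $K$ to the statistician, and compare two vertices that differ only in coordinate $l$. Their observed densities agree unless $K=l$ and $B$ is observed, an event of $\mathbb P_0$-probability $q/r$. On this event, their likelihood ratios with respect to the observed null law are

$$
L_\pm=(1\mp tB\overline J)e^{\pm tBY}/C_t.
$$

By dominated convergence, the squared Hellinger distance is

$$
\frac qr\,\mathbb E_0\big(\sqrt{L_+}-\sqrt{L_-}\big)^2=\frac{qt^2}r\big\{\mathbb E_0(Y-\overline J)^2+o(1)\big\}\le\frac{6qt^2\mathcal I}r
$$

for small $t$.

Take $t^2=r/(24nq\mathcal I)$. For large $n$, neighboring $n$-sample laws are within $1/2$ in total variation. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ then has worst-case expected Hamming error at least $r/4$. Each wrong sign costs at least $2t^2$ in squared error, so $\mathfrak R_n\ge rt^2/2\ge c/(nq\mu^2\mathcal I)$. ∎

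### 4.2 Proof of Theorem 2

It is convenient to construct an entire staircase first, and then truncate it.

**Lemma 11.** *Let the support of $h$ have diameter at most $\delta$. Suppose $T$ is entire, real on $\mathbb R$, and*

$$
|T(y+z)-y|\le\varepsilon(y)e^{b|z|}\qquad(y\in\operatorname{supp}h,\ z\in\mathbb C).\tag{8}
$$

*Then, with $\tau=e^2b$, some real polynomial of degree at most $m=\lceil\tau\delta\rceil$ has $\int\mathcal E^2dh\le4\int\varepsilon^2dh$.*

*Proof.* Cauchy's estimate on a circle of radius $j/b$ gives $|T^{(j)}(y)|\le\varepsilon(y)(eb)^j$ for $j\ge1$. Choose $y_0$ in the support with $\varepsilon(y_0)^2\le\int\varepsilon^2dh$. Let $p$ be the Taylor polynomial of $T$ of degree $m$ at $y_0$. For $j\ge0$ and $y$ in the support,

$$
|(T-p)^{(j)}(y)|\le\varepsilon(y_0)\sum_{i>m,\ i\ge j}\frac{(eb)^i\delta^{i-j}}{(i-j)!}\le\varepsilon(y_0)\tau^je^{\tau\delta-m}.
$$

Hence $\mathcal E(y)\le\varepsilon(y)+\varepsilon(y_0)$. ∎

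We obtain $T$ by smoothing the posterior mean $g_s$. Let $s\ge1$, let $\nu$ be the least integer with $2^\nu\ge s$, and put $b=4es(\nu+1)$. With $\operatorname{sinc}z=(\sin z)/z$, define

$$
\mathcal K(z)=a_s\prod_{i=0}^\nu\operatorname{sinc}\Big(\frac{esz}{2^i}\Big)^{2^{i+1}},\qquad \overline{\mathcal K}(t)=\prod_{i=0}^\nu\min\Big\{1,\frac{2^i}{es|t|}\Big\}^{2^{i+1}},
$$

where $a_s$ makes $\int_{\mathbb R}\mathcal K=1$. On the real line the first product is at least $(1-5s^2t^2)_+$, so $a_s\le2s$.

The function $\log\overline{\mathcal K}$ is $(b/2)$-Lipschitz, and $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min\{1,1/|\operatorname{Re}z|\}$. Therefore

$$
|\mathcal K(t+z)|\le2s\,e^{b|z|}\,\overline{\mathcal K}(t)\qquad(t\in\mathbb R,\ z\in\mathbb C).
$$

If $2^i\le s|t|\le2^{i+1}$, the $i$th factor of $\overline{\mathcal K}$ is at most $e^{-s|t|}$. So $\overline{\mathcal K}(t)\le e^{1-s|t|}$ for $|t|\le1$. For $|t|\ge1$, the last factor gives $\overline{\mathcal K}(t)\le e^{1-s}|t|^{-2s}$, and hence

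$$
\int_1^\infty\overline{\mathcal K}(t)\,dt\le\int_1^\infty e^{1-st}\,dt.
$$

Because the noise is Laplace, $g_s$ is constant on $(-\infty,0]$ and on $[1,\infty)$. Thus $T=\mathcal K*g_s$ satisfies, for $y\in[0,1]$,

$$
|T(y+z)-y|\le2s\,e^{b|z|}\int\overline{\mathcal K}(t)\,|g_s(y-t)-y|\,dt\le4e\cdot e^{b|z|}\,\mathbb E|g_s(y+\xi)-y|.
$$

This is (8), with $\int\varepsilon^2dh\le16e^2\,\mathrm{mmse}_h(s)$.

Apply Lemma 11 with $\delta=1$. In Proposition 10, take $m_0=1$ and the least $L$ with $2^L\ge\tau$. Then $(L+1)\tau\le Cs\log^2(2s)$, which is at most $\rho/1000$ for $s=c\rho/\log^2\rho$. This $s$ is at least one when $\rho\ge C$. Finally, $(L+1)m_L\le\rho/500$, so the assumption on $\mu$ in the theorem implies that of the proposition. ∎

### 4.3 Proof of the lower bounds in Theorem 4

For an integer $k\ge1$, let

$$
T(z)=\frac{\int_0^z\sin^{2k}(\pi t)\,dt}{\int_0^1\sin^{2k}(\pi t)\,dt}.
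$$

The denominator is $\binom{2k}k4^{-k}\ge1/(2k)$, and $T(y)=y$ at every integer. Since $|\sin w|\le\sinh|w|\le e^{2|w|-1}$, condition (8) holds at the integers with $\varepsilon=e^{-2k}$ and $b=4\pi k$.

*Part (a).* Lemma 11 gives a polynomial of degree at most $100kN$. Apply Proposition 10 with $m_0=k$, $L=\lceil\log_2(100N)\rceil$ and $k=\lfloor c\rho/\log N\rfloor$. Then $\mathcal I\le C'e^{-3k}$, which proves the bound.

*Part (b).* The support is unbounded, so we need a different truncation. Since $T'$ is a nonnegative even trigonometric polynomial with mean one,

$$
T(y)=y+\sum_{0<|j|\le k}c_je^{2\pi\mathrm ijy},\qquad |c_j|\le1.
$$

Let $\psi$ map the unit disc conformally onto $\Omega=\{v:|v|<2b,\ \operatorname{Re}v<R/4\}$, with $\psi(0)=0$. For real $|t|\le b/2$, put $\zeta_t=\psi^{-1}(\mathrm it)$. The Schwarz–Pick lemma gives

$$
\frac{|(\psi^{-1})'(v)|}{1-|\psi^{-1}(v)|^2}\le\frac1{\operatorname{dist}(v,\partial\Omega)}.
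$$

Integrate this along the polygonal path through $0$, $-b/2$, $-b/2+\mathrm it$ and $\mathrm it$. For large $k$, the result is $\operatorname{artanh}|\zeta_t|\le2\log(1+2b/R)+1$. Hence $1-|\zeta_t|\ge c'k^{-4}$.

Expand $e^{y\psi(\zeta)}=\sum_lp_l(y)\zeta^l$. Each $p_l$ is a polynomial of degree at most $l$. Cauchy's estimate for $\psi^je^{y\psi}$ gives

$$
|p_l^{(j)}(y)|\le(2b)^je^{Ry/4}\qquad(y\ge0,\ j\ge0).
$$

Truncate $e^{\mathrm ity}=\sum_lp_l(y)\zeta_t^l$ at degree $\lceil C'k^5\rceil$. The error in the $j$th derivative is then at most $(2b)^je^{Ry/4}e^{-2k}/(2k)$.

Substitute these truncations into $T$ and take real parts. With $\tau=eb$, the resulting polynomial satisfies $\mathcal E(y)\le2e^{-2k}e^{Ry/4}$ on the nonnegative integers. Proposition 10 applies with $m_0=1$, $L=O(\log k)$ and $k=\lfloor c'\rho/\log\rho\rfloor$. Since $\Lambda(R)<\infty$, we have $\mathcal I\le C'e^{-4k}$, and the bound follows. ∎

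## 5 Discussion

In a canonical generalized linear model, the information that survives missingness in the worst case comes from variation of the response on scales of about $\sqrt q/R$. A continuous response varies on every scale, whereas a binary response has no variation at small scales. This accounts for the gap between linear and logistic regression. Three limitations remain.

First, Theorems 1 and 2 differ by a squared logarithm in the noise scale. Theorem 4 shows that some unbounded loss is necessary, but does not determine its size. The estimator in that theorem is a proof device: its constants are very large, and we make no claim of computational efficiency for it.

Second, our lower bounds are asymptotic in $n$ and concern high dimensions. For logistic regression, RVSP also give explicit sample-size thresholds and treat lower-dimensional regimes. We have not obtained their analogues for general $h$.

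Third, Algorithm 1 uses the whole conditional law of the response, not just its mean. It would be useful to know whether the same price is attainable when $h$ is unknown.

## Appendix A: Supporting lemmas for the upper bounds

### A.1 Proof of Lemma 7

On the circle $|z-y|=r$, we have $|z|\le\ell$ and $\operatorname{Re}z^2\ge|z|^2/2$. Thus every factor of

$$
\frac{\cos\pi z}{Q(z)}=\prod_{i>\ell}\Big(1-\frac{z^2}{(i-1/2)^2}\Big)
$$

has modulus at most one. Hence $|Q(z)|\ge|\cos\pi z|\ge2r$, and integrating over the circle gives the first bound in (4).

The sum of residues $\mathcal R(v)$ equals $\prod_y|y|^k$ times the divided difference of $z\mapsto e^{vz}$ at the points of $\mathcal Y$, each repeated $k$ times. By the Hermite–Genocchi formula, this divided difference is $1/D!$ times an average of the $D$th derivative over the convex hull of the nodes. The arithmetic–geometric mean inequality gives

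$$
\frac{\prod_y|y|^k}{D!}\le\frac{(\ell/2)^{D+1}}{D!}\le(D+1)\Big(\frac e{4k}\Big)^{D+1}\le k^{-D}.
$$

This proves the second bound.

For integers $|j|\le\ell$, put

$$
I_j=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=j}e^{uz}Q(z)^{-k}\,dz,
$$

so that $H_y(u)e^{yu}=I_{y+1/2}-I_{y-1/2}$. The function $t\mapsto\{Q(j)/Q(j+\mathrm it)\}^k$ is the characteristic function of $\sum_y\Gamma_y/(y-j)$, where the $\Gamma_y$ are independent $\mathrm{Gamma}(k,1)$ variables. So $I_j$ is $e^{ju}Q(j)^{-k}$ times the density of this sum at $-u$. Since $k$ is even, $I_j\ge0$.

The sum is negative for $j=\ell$ and positive for $j=-\ell$. Therefore one of $I_{\pm\ell}$ vanishes, and

$$
I_\ell+I_{-\ell}=|\mathcal R(u)|\le C'(R/k)^D.
$$

Moreover,

$$
\sqrt k\,I_0=\frac1{2\pi}\int\cos\Big(\frac{ut}{\sqrt k}\Big)\prod_{y\in\mathcal Y,\ y>0}\Big(1+\frac{t^2}{ky^2}\Big)^{-k}dt
$$

tends to a positive constant, uniformly for $|u|\le R$, by dominated convergence.

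The function $y\mapsto(e^{-y\delta}-1)/\delta$ is decreasing, and drops by at least one between $-1/2$ and $1/2$. Summation by parts bounds the left side of (5) below by $I_0-C'(I_\ell+I_{-\ell})$, which proves (5). ∎

### A.2 Proof of Lemma 8

Rescale so that $R=1$. Order the coordinates by decreasing $|\theta_j|$, breaking ties by index, so that $\theta_j^2\le1/j$. Put

$$
F_i=\{j>m_i/4:\ \theta_j^2>1/(L^2m_i)\}.
$$

If $j\in F_i$, then $j/L^2<m_i<4j$. Each $j$ therefore belongs to at most $5\log_2L$ of these sets. By Markov's inequality, the set

$$
\mathcal L=\Big\{i:\sum_{j\in F_i}\theta_j^2\le\frac{10\log_2L}L\Big\}
$$

has at least $L/2$ elements. Define

$$
B_i(x)=\{j\le m_i/4\}\cup\{j\in F_i:\ x_j^2>16/(Lm_i)\}.
$$

For $i\in\mathcal L$,

$$
\sum_{j\notin B_i(x)}\theta_j^2x_j^2\le\frac{1+160\log_2L}{L^2m_i}\le\frac{\epsilon^2}{m_i},
$$

which proves (a).

Summing a geometric series for each $j$ gives

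$$
\sum_i\frac{16}{Lm_i}\,\#\Big\{j:x_j^2>\frac{16}{Lm_i}\Big\}\le2\|x\|^2\le2.
$$

For some $i\in\mathcal L$, the count is therefore at most $m_i/4$. This proves (b). ∎

## Appendix B: Proof of Corollary 3

We use the representation

$$
\mathrm{mmse}_h(s)=\int\min_{v\in\mathbb R}\int(y-v)^2\varphi_s(w-y)\,h(dy)\,dw.
$$

If $y,y_0$ lie in an interval $I$ of length $\delta$, then $\varphi_s(w-y)\ge e^{-s\delta}\varphi_s(w-y_0)$. Restricting the inner integral to $I$ gives

$$
\mathrm{mmse}_h(s)\ge e^{-s\delta}\,h(I)\,\mathrm{Var}(Y_0\mid Y_0\in I).\tag{9}
$$

**Part (a).** For the lower bound, apply Proposition 10 with $p(y)=y$, $m_0=1$, $L=0$ and $\tau=\rho/1000$. Then $\mathcal E=1/\tau$.

For the upper bound, choose a unit interval $U$ that carries some absolutely continuous mass. Then $h_U(dy)\ge f(y)\,dy$ for a bounded $f\ge0$ with positive integral, and

$$
s^2\,\mathrm{mmse}_{h_U}(s)\ge\int\min_v\int(t-v)^2\varphi_1(t)f(w-t/s)\,dt\,dw.
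$$

At each Lebesgue point $w$ of $f$, the moments of orders $0,1,2$ of $\varphi_1(t)f(w-t/s)\,dt$ converge to $f(w),0,2f(w)$. Fatou's lemma gives $\liminf_{s\to\infty}s^2\,\mathrm{mmse}_{h_U}(s)\ge2\int f$. Now apply Theorem 1.

**Part (b).** Take the support in $[0,1]$. By (9) and Theorem 1, $\log\mathfrak P_h(q)=O(\rho)$. An infinite support has an accumulation point, so (9) is nontrivial for arbitrarily short intervals. The bound then improves to $o(\rho)$.

If the support is finite, let $l_y$ be its Lagrange basis polynomials. For support points $y,y'$,

$$
|l_y(y'+z)-\mathbf 1\{y=y'\}|\le e^{-4+C'|z|}\qquad(z\in\mathbb C),
$$

because the polynomial inside the modulus vanishes at $z=0$. By the properties of $\beta_k$ in Section 1.4, the function $T=\sum_yy\,\beta_k(l_y)$ satisfies (8) with $\varepsilon=C'e^{-k}$ and $b=C'k$. Apply Lemma 11 and Proposition 10 with $m_0=k$, $L=O(1)$ and $k=\lfloor c'\rho\rfloor$. This gives $\log\mathfrak P_h(q)\gtrsim\rho$.

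**Part (c).** Both implications follow directly from Theorems 1 and 2. For examples, let $h$ put decreasing masses $w_j$ at $2^{-j}$, $j\ge0$.

Rounding $Y_0+\xi$ to the nearest support point has error at most $2|\xi|$. Given $Y_0=2^{-j}$, the error is zero unless $|\xi|\ge2^{-j-2}$. Combining this with (9) for $I=[2^{-j-1},2^{-j}]$ gives

$$
c\max_j4^{-j}w_{j+1}e^{-s2^{-j}}\le\mathrm{mmse}_h(s)\le\frac C{s^2}\sum_jw_je^{-s2^{-j}/8}.
$$

For $w_j\propto2^{-(a-2)j}$ with $a>2$, both sides are of order $s^{-a}$. For $w_j\propto\exp\{-2^{ja/(1-a)}\}$ with $0<a<1$, both sides are $\exp\{-\Theta(s^a)\}$. ∎
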